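# A one-step estimate for implicit and explicit methods for systems of variational inequalities with equilibrium and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two strong convergence theorems of Wang, Guan, Ceng and Hu for a system of variational inequalities with equilibrium and fixed point constraints in a Hilbert space. Both follow from one estimate for a single step of the method, valid uniformly on the whole domain. No boundedness or asymptotic regularity of the iterates has to be established, and no condition on successive differences of the parameters is needed. The original theorems rest on an identity, stated in their setting, which says that the solution set of the system is unchanged when its two parameters vary. We assume only that the intended limit remains a solution. The identity is not automatic, and an example shows that both conclusions can fail if nothing replaces it. For that case we obtain a sharp bound on the limiting error.

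**MSC:** 47J20; 47H05; 47H09; 47J25

**Keywords:** General system of variational inequalities; Generalized mixed equilibrium problem; Pseudocontractive mapping; Hybrid steepest descent; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $F:C\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is *$m$-inverse-strongly monotone*, where $m>0$, if this inner product is at least $m\|Fx-Fy\|^2$. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone.

Following work of Ceng, Wang and Yao [1], Jung [2] studied the general system of variational inequalities
$$
\begin{cases}
\langle \lambda F_1x^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\
\langle \nu F_2y^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C,
\end{cases}\tag{1.1}
$$
for continuous monotone $F_1,F_2$ and $\lambda,\nu>0$. We write $\mathrm{GSVI}(C,F_1,F_2)$ for the set of first components of its solutions $(x^*,y^*)\in C\times C$. Jung gave an implicit and an explicit method converging to a point of this set that is fixed by a continuous pseudocontraction $T$.

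In 2018, Wang, Guan, Ceng and Hu [3] let $\lambda$ and $\nu$ vary along the iteration. They also added finitely many generalized mixed equilibrium constraints, with solution sets
$$
\mathrm{GMEP}(\Theta_i,\varphi_i,B_i)=\{x\in C:\Theta_i(x,y)+\varphi_i(y)-\varphi_i(x)+\langle B_ix,y-x\rangle\ge0\ \ \forall y\in C\}.
$$
Their main results, [3, Theorems 3.2 and 3.3], assert that both methods converge strongly to the solution of a strongly monotone variational inequality over the common solution set.

These methods are perturbations of Yamada's hybrid steepest descent method [4], for which there are shorter arguments than that of [3]. Chidume and Chidume [5] and Suzuki [6] showed that Halpern's iteration for an averaged mapping converges whenever the steps tend to zero and are not summable. The closest general results known to us are those of Aoyama and Kimura [7, 8], Aoyama and Kohsaka [9], and Aoyama and Toyoda [10] for sequences of mappings. The usual argument there bounds the orbit, examines the indices at which its distance to the solution increases (Maingé [11]), and finishes with a recursion lemma (Xu [12]). The lemmas of He and Yang [13] and of Barros et al. [14, Lemma 3.1] package similar case distinctions.

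In this paper we estimate the mapping $\Phi_n$ that performs the $n$th step, without reference to any orbit. Let $q$ be the intended limit and $\beta_n$ the step size. Provided $q$ solves (1.1) for the varying parameters too, there is $\kappa>0$ such that, for each $\delta\in(0,1]$ and all large $n$,
$$
\|\Phi_nx-q\|^2-\delta\le(1-\kappa\beta_n)\bigl(\|x-q\|^2-\delta\bigr),\qquad\forall x\in C.\tag{1.2}
$$
Inserting a fixed point of $\Phi_n$ gives the implicit theorem, and iterating gives the explicit one.

The proviso is weaker than an identity that [3] states before its theorems and uses in both proofs, so we recover those theorems in full in that setting. Section 4 shows that they are false if the identity is simply discarded. Section 5 gives what remains true in that case.

## 2 Preliminaries and lemmas

All the resolvents in [3] have a common form. Let $f:C\times C\to\mathbf R$ satisfy $f(x,y)+f(y,x)\le0$, and let $B:C\to H$ be $m$-inverse-strongly monotone. When $B=0$ we take $m=\infty$. For $r>0$ and $x\in C$, let $J_rx$ be the point $z\in C$ such that
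$$
f(z,y)+\Bigl\langle Bx+\frac{z-x}{r},\,y-z\Bigr\rangle\ge0,\qquad\forall y\in C.\tag{2.1}
$$
We need three cases.

**(a)** $f(z,y)=\langle F_kz,y-z\rangle$ and $B=0$, where $F_k:C\to H$ is continuous and monotone. We write $J_r=F_{k,r}$.

**(b)** $f(z,y)=\langle z-Tz,y-z\rangle$ and $B=0$, where $T:C\to C$ is continuous and pseudocontractive. We write $J_r=T_r$. This is the mapping defined in [3, Section 2]; the inequality is misprinted when the definition is repeated in [3, Section 3].

**(c)** $f(z,y)=\Theta(z,y)+\varphi(y)-\varphi(z)$, so that $J_r=T_r^{(\Theta,\varphi)}(I-rB)$ in the notation of [3]. Here $\varphi:C\to\mathbf R$ and each $\Theta(x,\cdot)$ are convex and lower semicontinuous, and for all $x,y,z\in C$,
$$
\Theta(x,x)=0,\qquad \Theta(x,y)+\Theta(y,x)\le0,\qquad \limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y).
$$
Moreover, either $C$ is bounded, or for each $x\in H$ and $r>0$ there is $y_x\in C$ such that $f(z,y_x)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

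Problem (2.1) has exactly one solution in cases (a) and (b) by [15], and in case (c) by [16]. We quote this only so that the methods are defined.

By (2.1), $x$ is fixed by $J_r$ exactly when $f(x,y)+\langle Bx,y-x\rangle\ge0$ for all $y\in C$. Hence $\operatorname{Fix}(J_r)=\mathrm{GMEP}(\Theta,\varphi,B)$ in case (c). In case (b), the choice $y=Tx$ shows that $\operatorname{Fix}(T_r)=\operatorname{Fix}(T)$. Finally, (1.1) says that $x^*=F_{1,\lambda}y^*$ and $y^*=F_{2,\nu}x^*$, so
$$
\mathrm{GSVI}(C,F_1,F_2)=\operatorname{Fix}(R),\qquad R:=F_{1,\lambda}F_{2,\nu}.
$$

The next two lemmas are standard. The proof of the second is Opial's argument [17].

**Lemma 2.1.** *For $x,x'\in C$ and $r,r'>0$,*
$$
\|J_rx-J_rx'\|^2+\Bigl(1-\frac r{2m}\Bigr)\|(x-x')-(J_rx-J_rx')\|^2\le\|x-x'\|^2,\tag{2.2}
$$
$$
\|J_rx-J_{r'}x\|\le|1-r'/r|\,\|x-J_rx\|.\tag{2.3}
$$
*In particular, $J_r$ is nonexpansive if $r\le2m$.*

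*Proof.* Put $z=J_rx$ and $z'=J_{r'}x'$. Test the inequality for each of these points at the other, and add:
$$
\Bigl\langle\frac{x-z}{r}-\frac{x'-z'}{r'},\,z-z'\Bigr\rangle\ge\langle Bx-Bx',z-z'\rangle.
$$
If $x=x'$, this reads $\|z-z'\|^2\le(r'/r-1)\langle x-z,z-z'\rangle$, which gives (2.3). If $r=r'$, put $w=(x-x')-(z-z')$. Then
$$
\tfrac1r\langle w,z-z'\rangle\ge m\|Bx-Bx'\|^2-\langle Bx-Bx',w\rangle\ge-\frac{\|w\|^2}{4m},
$$
where both lower bounds are read as $0$ if $B=0$. Expanding $\|x-x'\|^2=\|(z-z')+w\|^2$ gives (2.2). ∎

**Lemma 2.2.** *Let $W_k:C\to C$ be nonexpansive and $y_k\in C$. If $y_k\rightharpoonup p$, $y_k-W_ky_k\to0$ and $W_kp\to p'$, then $p'=p$.*

*Proof.* The triangle inequality gives $\|y_k-p'\|\le\|y_k-p\|+o(1)$, whereas $\|y_k-p'\|^2-\|y_k-p\|^2\to\|p-p'\|^2$. ∎

## 3 Main results

The following assumptions are in force from now on. Each is implied by the hypotheses of the theorems in [3].

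- $F_1,F_2$ are as in (a), and $T$ is as in (b). For $1\le i\le N$, the pair $(\Theta_i,\varphi_i)$ is as in (c) and $B_i$ is $\mu_i$-inverse-strongly monotone.
- $\Omega:=\bigcap_{i=1}^N\mathrm{GMEP}(\Theta_i,\varphi_i,B_i)\cap\operatorname{Fix}(R)\cap\operatorname{Fix}(T)$ is nonempty.
- $A:H\to H$ is bounded and linear, and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>1$.
- $V,G:C\to H$ are Lipschitzian, and $\gamma,\mu\in\mathbf R$.
- $\lambda_n,\nu_n,r_n>0$, with $\lambda_n\to\lambda$, $\nu_n\to\nu$ and $\liminf r_n>0$. Also $r_{i,n}\in[c_i,d_i]\subset(0,2\mu_i)$.
- $\alpha_n\in[0,1]$ and $\beta_n\in(0,1]$ both tend to $0$.

Put $R_n=F_{1,\lambda_n}F_{2,\nu_n}$, $U_{i,n}=T^{(\Theta_i,\varphi_i)}_{r_{i,n}}(I-r_{i,n}B_i)$, and
$$
S_n=T_{r_n}U_{N,n}\cdots U_{1,n}F_{1,\lambda_n}F_{2,\nu_n}.
$$
Thus $S_n:C\to C$ is a product of $N+3$ nonexpansive mappings of the form $J_r$. Define
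$$
\Phi_nx=P_C\bigl[(I-\beta_nA)S_nx+\beta_n\bigl(\alpha_n\gamma Vx+(I-\alpha_n\mu G)S_nx\bigr)\bigr].\tag{3.1}
$$
The explicit method of [3] is $x_{n+1}=\Phi_nx_n$. The implicit method is $x_t=\Phi_tx_t$, where $\Phi_t$ is (3.1) with $(\alpha_n,\beta_n)$ replaced by $(t,\theta_t)$. Its other parameters are indexed by $t$ and satisfy the same assumptions as $t\to0$.

Write $D=A-I$ and $\kappa=\bar\gamma-1>0$. Then $\langle Dx,x\rangle\ge\kappa\|x\|^2$, so
$$
\|I-\beta D\|^2\le1-2\kappa\beta+\beta^2\|D\|^2,\qquad\beta>0.\tag{3.2}
$$
The set $\Omega$ is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. For any $\beta>0$, the fixed points of $P_\Omega(I-\beta D)$ are the solutions of
$$
q\in\Omega,\qquad\langle(A-I)q,p-q\rangle\ge0,\quad\forall p\in\Omega.\tag{3.3}
$$
For small $\beta$ this mapping is a contraction, so (3.3) has a unique solution $q$. Taking $\beta=1$ shows that (3.3) is equivalent to $q=P_\Omega(2I-A)q$.

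In [3], the identity $\mathrm{GSVI}(C,F_1,F_2)=\operatorname{Fix}(R_t)=\operatorname{Fix}(R_n)$ is stated directly after the standing assumptions. Our two theorems use only the following consequence of it:

**(H)** $R_nq=q$ for all $n$ (for the implicit method, $R_tq=q$ for all $t$).

This holds automatically when $\lambda_n\equiv\lambda$ and $\nu_n\equiv\nu$, as in [2]. Lemma 3.1 and Proposition 3.1 below do not require (H).

For $x\in C$ and $y=F_{2,\nu}x$, Lemma 2.1 gives
$$
\|R_nx-Rx\|\le|1-\nu_n/\nu|\,\|x-y\|+|1-\lambda_n/\lambda|\,\|y-Rx\|\to0.\tag{3.4}
$$
The factors of $S_n$ applied after $R_n$ all fix $q$. Hence $\|S_nq-q\|\le\|R_nq-q\|\to0$.

The next lemma contains our only compactness argument. Its form and its proof by contradiction are modelled on Ehrling's inequality [18].

**Lemma 3.1.** *For each $\varepsilon>0$ there is an integer $M\ge1$ such that, for all $n\ge M$ and $x\in C$,*
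$$
-\langle Dq,u\rangle\le\varepsilon(1+s^2)+M\bigl(s^2-\|u\|^2\bigr),\qquad\text{where } s=\|x-q\|,\quad u=S_nx-S_nq.
$$

*Proof.* Otherwise, for every $k$ there are $n_k\ge k$ and $y_k\in C$ whose associated $s_k,u_k$ satisfy
$$
-\langle Dq,u_k\rangle>\varepsilon(1+s_k^2)+k\bigl(s_k^2-\|u_k\|^2\bigr).\tag{3.5}
$$
Since $\|u_k\|\le s_k$, the last term is nonnegative and the left side is at most $\|Dq\|s_k$. Hence $\{s_k\}$ is bounded and $s_k^2-\|u_k\|^2\to0$. Passing to a subsequence, let $y_k\rightharpoonup p\in C$.

For $0\le j\le N+3$, let $y_k^j$ and $q_k^j$ be the images of $y_k$ and $q$ under the first $j$ factors of $S_{n_k}$, in order of application. Put $u_k^j=y_k^j-q_k^j$ and $c=\min_i(1-d_i/(2\mu_i))>0$. Summing (2.2) over the factors gives
$$
c\sum_{j=1}^{N+3}\|u_k^{j-1}-u_k^j\|^2\le s_k^2-\|u_k\|^2\to0.
$$
Thus $u_k^j-(y_k-q)\to0$ for every $j$, and in particular $u_k\rightharpoonup p-q$. For $j\ge2$ we also have $\|q_k^j-q\|\le\|R_{n_k}q-q\|\to0$, and therefore $y_k^j-y_k\to0$.

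For $j=2$ this says that $R_{n_k}y_k-y_k\to0$, so $Rp=p$ by (3.4) and Lemma 2.2. For $j\ge3$, the $j$th factor is a mapping $J_r$ with $r\ge b:=\min\{\inf_nr_n,c_1,\dots,c_N\}>0$. By (2.3),
$$
\|y_k^{j-1}-J_by_k^{j-1}\|\le2\|y_k^{j-1}-y_k^j\|\to0,
$$
so $J_bp=p$ by Lemma 2.2. Hence $p\in\Omega$. But (3.5) gives $-\langle Dq,p-q\rangle\ge\varepsilon$ in the limit, contrary to (3.3). ∎

**Proposition 3.1.** *For each $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and $x\in C$,*
$$
\|\Phi_nx-S_nq\|^2\le(1-2\kappa\beta_n)\|x-q\|^2+\varepsilon\beta_n\bigl(1+\|x-q\|^2\bigr).\tag{3.6}
$$
*Consequently, under* (H), *inequality* (1.2) *holds for each $\delta\in(0,1]$ and all large $n$.*

*Proof.* Let $s,u$ be as in Lemma 3.1, and let $M$ be the constant it gives for $\varepsilon/3$. The bracket in (3.1) equals $S_nq+u-\beta_ng$, where
$$
g=Du+Dq+h,\qquad h=D(S_nq-q)-\alpha_n(\gamma Vx-\mu GS_nx).
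$$
Recall that $\|u\|\le s$, $S_nq\to q$, $\alpha_n\to0$, and $V,G$ are Lipschitzian. Hence $\|h\|\le o(1)(1+s)$ and $\|g\|\le O(1)(1+s)$, where $o$ and $O$ refer to $n\to\infty$ and do not depend on $x$. Since $S_nq\in C$ and $P_C$ is nonexpansive,
$$
\begin{aligned}
\|\Phi_nx-S_nq\|^2&\le\|u\|^2-2\beta_n\langle g,u\rangle+\beta_n^2\|g\|^2\\
&\le(1-2\kappa\beta_n)\|u\|^2-2\beta_n\langle Dq,u\rangle+o(\beta_n)(1+s^2)\\
&\le(1-2\kappa\beta_n)s^2-\bigl(1-2(\kappa+M)\beta_n\bigr)\bigl(s^2-\|u\|^2\bigr)+\bigl(\tfrac23\varepsilon+o(1)\bigr)\beta_n(1+s^2).
\end{aligned}
$$
Once $2(\kappa+M)\beta_n\le1$, the middle term can be dropped, and (3.6) follows. Under (H) we have $S_nq=q$, and the choice $\varepsilon=\kappa\delta\le\kappa$ gives (1.2). ∎

**Theorem 3.1** (implicit method; [3, Theorem 3.2]). *Assume* (H) *and $0<\theta_t\to0$ as $t\to0$. Then $\Phi_t$ has a unique fixed point $x_t$ for all small $t$, and $x_t$ converges strongly to the solution $q$ of* (3.3) *as $t\to0$.*

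*Proof.* By (3.2), $\Phi_t$ has Lipschitz constant at most
$$
\|I-\theta_tD\|+O(t\theta_t)\le1-\kappa\theta_t+o(\theta_t),
$$
so it is a contraction for small $t$. Along any sequence $t_n\to0$, the mappings $\Phi_{t_n}$ satisfy our assumptions with $\alpha_n=t_n$ and $\beta_n=\theta_{t_n}$. Putting $x=x_{t_n}$ in (1.2) gives $\|x_{t_n}-q\|^2\le\delta$ for large $n$, and $\delta\in(0,1]$ is arbitrary. ∎

**Theorem 3.2** (explicit method; [3, Theorem 3.3]). *Assume* (H) *and $\sum\beta_n=\infty$. Then, from any starting point in $C$, the sequence $x_{n+1}=\Phi_nx_n$ converges strongly to the solution $q$ of* (3.3).

*Proof.* Given $\delta\in(0,1]$, choose $n_0$ so that (1.2) holds and $\kappa\beta_n<1$ for $n\ge n_0$. Then
$$
\|x_{n+1}-q\|^2-\delta\le\bigl(\|x_{n_0}-q\|^2-\delta\bigr)\prod_{k=n_0}^n(1-\kappa\beta_k)\to0.
$$
Hence $\limsup\|x_n-q\|^2\le\delta$, and $\delta$ is arbitrary. ∎

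**Remark 3.1.** The argument compares with earlier ones as follows.

(i) In [3], the sequences $\alpha_n,r_n,\lambda_n,\nu_n,r_{i,n}$ must have bounded variation, and $|\beta_{n+1}-\beta_n|\le o(\beta_{n+1})+\sigma_n$ with $\sum\sigma_n<\infty$. We use none of this, because we never compare two consecutive steps. We also do not need self-adjointness of $A$, the bound $\bar\gamma<2$, strong monotonicity of $G$, or the restrictions on $\gamma$ and $\mu$. In view of [5–10], it is to be expected that the difference conditions can be removed.

(ii) The passage from $s_k^2-\|u_k\|^2\to0$ to $p\in\Omega$ is a known type of argument. It combines the stability of strong nonexpansiveness under composition, due to Bruck and Reich [19], with demiclosedness. A verification of this kind is also needed before the general theorems of [7, 9, 10] can be applied to $S_n$.

(iii) The saving over those theorems lies in what follows the verification. The route through [10], for example, uses a bound on the orbit, convergence of an auxiliary implicit path, Maingé's lemma, Xu's lemma, and a comparison with a Halpern sequence. The lemmas of [13, 14] shorten such routes, but keep an analysis of subsequences of the orbit and address only explicit iterations. Here these steps are replaced by absorbing the term $2M\beta_n(s^2-\|u\|^2)$ in Proposition 3.1, which serves both methods. The only fact about real sequences that remains is $\prod(1-\kappa\beta_n)=0$. The uniform formulation in Lemma 3.1 and Proposition 3.1 is the contribution of this paper; we know of no earlier use of it for these methods.

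## 4 A counterexample

The set $\operatorname{Fix}(F_{1,\lambda}F_{2,\nu})$ generally depends on $\lambda$ and $\nu$. The identity quoted before (H), which [3] presents as a consequence of the fixed point description of (1.1), must therefore be read as a hypothesis. Without it the conclusions themselves can fail.

**Example 4.1.** Let $H=C=\mathbf R$, $N=1$, $\Theta_1=0$, $\varphi_1=0$, $B_1=0$, $V=0$, $T=G=I$, $A=\frac32I$ and $\gamma=\mu=\mu_1=1$. The last condition in (c) holds with $y_x=x$. Take $F_1\equiv-1$ and $F_2\equiv1$, so that $F_{1,r}x=x+r$ and $F_{2,r}x=x-r$. With $\lambda=\nu=1$ we get $R=I$, $\Omega=\mathbf R$ and $q=0$.

Now put $\nu_n=r_n=r_{1,n}=1$ and $\lambda_n=\bigl(1-\beta_n(\frac12+\alpha_n)\bigr)^{-1}$. Then $\lambda_n\to1$ and
$$
\Phi_nx=\frac{x+\lambda_n-1}{\lambda_n},\qquad\text{so}\qquad\Phi_n(1)=1.
$$
For the explicit method, choose $\alpha_n=0$ and $\beta_n=1/(n+1)$. All parameter sequences are monotone and convergent, and conditions (C1)–(C7) of [3, Theorem 3.3] hold. Yet the orbit starting at $1$ is constant and does not tend to $q$.

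For the implicit method, choose $\theta_t=t/2$ for $0<t<\frac12$, and define $\lambda_t$ by the same formula. Then $x_t=1$ for all these $t$.

## 5 Application to moving solution sets

Since Proposition 3.1 does not use (H), it also measures the error when (H) fails.

**Theorem 5.1.** *Under the standing assumptions of Section 3, without* (H), *suppose that $\sum\beta_n=\infty$, and put $L=\limsup\|R_nq-q\|/\beta_n$. Then the explicit method satisfies*
$$
\limsup_{n\to\infty}\|x_n-q\|\le\frac{L}{\bar\gamma-1}.
$$
*If $0<\theta_t\to0$, the same bound holds for $x_t$ as $t\to0$, with $L=\limsup_{t\to0}\|R_tq-q\|/\theta_t$.*

*Proof.* We may assume $L<\infty$. Fix $0<\varepsilon<\kappa/2$. By Young's inequality and (3.6), for large $n$ and all $x\in C$,
$$
\begin{aligned}
\|\Phi_nx-q\|^2&\le(1+\kappa\beta_n)\|\Phi_nx-S_nq\|^2+\Bigl(1+\frac1{\kappa\beta_n}\Bigr)\|R_nq-q\|^2\\
&\le\bigl(1-(\kappa-2\varepsilon)\beta_n\bigr)\|x-q\|^2+\beta_n\bigl(L^2/\kappa+3\varepsilon\bigr).
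\end{aligned}
$$
This is (1.2) with $\kappa-2\varepsilon$ in place of $\kappa$ and with $\delta=(L^2/\kappa+3\varepsilon)/(\kappa-2\varepsilon)$. The proofs of Theorems 3.1 and 3.2 now bound the upper limit of the squared error by $\delta$. Let $\varepsilon\to0$. ∎

In Example 4.1 we have $L=\bar\gamma-1=\frac12$, so the bound is attained for both methods. By (3.4), $L=0$ whenever $|\lambda_n-\lambda|+|\nu_n-\nu|=o(\beta_n)$. This condition on the parameters alone can therefore replace (H) in Theorem 3.2, and its analogue with $o(\theta_t)$ can replace (H) in Theorem 3.1.

## 6 Conclusions

When the intended limit solves the system for the varying parameters, as it does under the identity used in [3], both convergence theorems follow from the single inequality (1.2). No conditions on successive differences of the parameters are required. Without that assumption the methods may converge to a different point, and the same one-step estimate gives a sharp bound on the limiting error.
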